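# Outliers and the limits of efficient estimation in the partially linear quantile regression model for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kim and Cho (2018) reduce the variance of the time-invariant coefficient estimator in a partially linear quantile regression by weighting subjects with an empirical likelihood fitted to a mean model. We determine how many subjects with corrupted responses such a gain can withstand, assuming a fixed number of visits, bounded covariates and correct specification of both models. The unweighted estimator is unaffected by $o(\sqrt n)$ outliers. For a spline version of the weighted estimator, with the nuisance functions in the weight set to their population values, $k\ge1$ gross outliers in an unfavorable direction add exactly $k+1/2$ times the variance saved to the asymptotic mean squared error. One outlier thus reverses the comparison. More generally, suppose that an estimator is asymptotically normal and beats the quantile-only variance bound by a fixed margin at every finite-variance law near a regular reference law. Then, at some fixed such law and along a subsequence, a bounded number of outliers displaces it by any prescribed number of standard errors. With $r>2$ moments, the critical number of outliers has order $n^{(r-2)/(2r-2)}$. At this order we obtain the exact local minimax error under Huber's one-sided criterion, and an explicit finite threshold beyond which the mean model no longer reduces it.

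## 1. Introduction

Quantile regression (QR) is often chosen because a few wild responses do not disturb it. For longitudinal data, however, an attractive route to efficiency passes through the mean; see [20, 7]. Let $O_i=(U_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(U,Y)$, where $Y=(Y_1,\dots,Y_m)^T$ and $U=(U_1,\dots,U_m)$. Here $U_j=(t_j,Z_j,X_j)$ holds the time of the $j$th visit and covariates of dimensions $q$ and $p$. The model of interest is

$$Q_\tau(Y_j\mid U_j)=Z_j^T\beta_\tau(t_j)+X_j^T\alpha_\tau, \tag{1.1}$$

and the auxiliary model is

$$E(Y_j\mid U)=Z_j^T\delta(t_j)+X_j^T\gamma_0. \tag{1.2}$$

Conditioning on all of $U$ in (1.2) makes estimating functions with a nondiagonal working correlation unbiased [13]. Extending the parametric method of [20], Kim and Cho [7] derive a global empirical likelihood weight from (1.2) and show that it lowers the limiting variance of the estimator of $\alpha_\tau$. The moment condition behind this gain is a finite error variance. We ask how far the result can be strengthened toward the robustness of ordinary QR.

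Our findings are as follows. First, the global weight turns the variance saved into sensitivity to outliers at an exact rate. With $k$ gross outliers in an unfavorable direction, the limit law is not normal, and its second moment exceeds the weighted variance by $k+1/2$ times the saving. Second, no other estimator avoids the problem under a finite variance alone. Any uniform improvement on the quantile-only bound near a regular law can be defeated by finitely many outliers, even if the improvement is only claimed for each fixed law separately. Third, with $r>2$ moments the critical number of outliers is of order

$$k_n^*=n^{(r-2)/(2r-2)}.$$

We compute the local minimax error under $\kappa k_n^*$ outliers for every $\kappa>0$. It reaches the quantile-only bound at a finite value of $\kappa$.

The closest work concerns general moment restrictions. [8] shows that efficiency and robustness are compatible in Hellinger neighborhoods of radius $O(n^{-1/2})$ when more than two moments exist. Such neighborhoods accommodate only $O(1)$ gross outliers, and our results show what happens when either restriction is removed. [19] shows that empirical likelihood can lose its $\sqrt n$ rate under fixed misspecification, and [18] bounds the moment functions to obtain robustness. [1] develops nearly optimal inference when a set of possible moment violations is given; see also [3, 9] on combining unbiased and biased estimators. Here the moment restrictions hold exactly, and the effective set of violations has to be derived from the outliers.

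Several ingredients are borrowed. The order $(k/n)^{1-1/r}$ of the unavoidable bias in estimating a mean, which explains the exponent in $k_n^*$, is known, as is the use of trimming and clipping; see [10, 11, 12]. Hiding a change of mean in a remote tail goes back to [2], and assembling one bad law from successive perturbations is in the spirit of [17]. The one-sided criterion is due to [6, 16], and our duality argument follows [5, 1].

Section 2 describes the estimators and the contamination, Section 3 states the results, and Section 4 evaluates them in a Gaussian example. The Appendix contains the regularity conditions and the proofs.

## 2. Estimation with auxiliary information and outlying subjects

The target is $\theta=c^T\alpha_\tau$ for a fixed $c\ne0$. Let $\xi$ and $\epsilon$ be the $m$-vectors of errors in (1.1) and (1.2). Put $\psi(x)=\tau-\mathbf 1(x<0)$ and $\rho_\tau(x)=x\psi(x)$. We denote by $\mathcal P$ the set of all laws of $(U,Y)$ that satisfy (1.1), (1.2) and conditions (A1)–(A3) in the Appendix.

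A *$k$-contamination* is a possibly randomized rule that inspects the sample and alters the response vectors of at most $k$ subjects. Times and covariates are left unchanged. We observe $(U_i,Y_i^*)$ and write $\epsilon_i^*=\epsilon_i+Y_i^*-Y_i$.

Consider $K$ estimating functions

$$h_i(\gamma)=H_i\{\epsilon_i^*-D_i(\gamma-\gamma_0)\}, \tag{2.1}$$

where $H_i=H(U_i)$ is $K\times m$ and $D_i=D(U_i)$ is $m\times p$. In [7], $D_i$ is the matrix of profiled covariates. The matrix $H_i$ stacks the blocks $D_i^T\mathbf V_i^{-1/2}\mathbf B_\ell\mathbf V_i^{-1/2}$, formed from the diagonal variance matrix $\mathbf V_i$ and the basis matrices $\mathbf B_\ell$ of [15]. Following [14], the *global weight* solves

$$\max_{w,\gamma}\Big\{\prod_i w_i \;\Big|\; w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_ih_i(\gamma)=0\Big\}. \tag{2.2}$$

The *equal weight* is $w_i=1/n$. Given weights, we set $\hat\theta=c^T\hat\alpha$, where

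$$(\hat\alpha,\hat\beta)\in\operatorname*{argmin}_{\alpha,\beta}\sum_i w_i\sum_{j=1}^m\rho_\tau\{Y_{ij}^*-Z_{ij}^T\beta(t_{ij})-X_{ij}^T\alpha\}. \tag{2.3}$$

The function $\beta$ is linear on each of $J$ equal subintervals of $[0,1]$, with $J$ of exact order $n^{1/4}$.

**Remark 2.1.** When $q=0$, we have $h_i(\gamma)=H_i(Y_i^*-D_i\gamma)$, and $\hat\theta$ is the estimator of [20, 7] with given working variances. When $q>0$, we depart from [7] in two ways: the profiled mean curve in (2.1) takes its population value, and (2.3) uses splines, as in [21], in place of local linear fitting. These choices concern only Theorem 1. The lower bounds in Theorems 2 and 3 apply to all estimators.

## 3. Theoretical studies

For $g=(g_1,\dots,g_m)$, with $g_j$ a function of $U_j$, define

$$\phi_g=\sum_jg_j(U_j)\psi(\xi_j),\qquad \langle g,g'\rangle=\sum_jE\{f_j\,g_j(U_j)g_j'(U_j)\},$$

where $f_j$ is the conditional density of $\xi_j$ at zero given $U_j$. Let $\mathcal V$ consist of the functions $v(U_j)=X_j^T\alpha_v+Z_j^T\beta_v(t_j)$ with $\beta_v$ twice continuously differentiable. We write $v(U)=\{v(U_1),\dots,v(U_m)\}^T$.

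### 3.1. Asymptotic properties of the weighted estimator

Let $\tilde X_j$ be the residual of $X_j$ after projection, in this inner product, on the functions $Z_j^T\beta(t_j)$ with $\beta$ square integrable. Put $\Sigma=\sum_jE(f_j\tilde X_j\tilde X_j^T)$, $g^e_j=c^T\Sigma^{-1}\tilde X_j$ and $\phi^e=\phi_{g^e}$. We further define $\Psi=E(H\epsilon\epsilon^TH^T)$, $\Upsilon=E(HD)$, $\Lambda=E(H\epsilon\,\phi^e)$ and

$$\mathbf L=\Psi^{-1}-\Psi^{-1}\Upsilon(\Upsilon^T\Psi^{-1}\Upsilon)^{-1}\Upsilon^T\Psi^{-1},\qquad V_e=E(\phi^e)^2,\qquad V_w=V_e-\Lambda^T\mathbf L\Lambda .$$

**Theorem 1.** *Fix $P\in\mathcal P$ and assume condition (B1).*

1. *With the equal weight, $\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,V_e)$ under any $k_n$-contaminations with $k_n=o(\sqrt n)$.*

2. *With the global weight and no outliers, the limit is $N(0,V_w)$. Suppose instead that a fixed number $k\ge1$ of subjects are altered so that $H_i\epsilon_i^*/y_n\xrightarrow{p}a$ for each of them, where $a^T\mathbf La=1$, $y_n/\sqrt n\to\infty$ and $\log y_n=o(n)$. Then*

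$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}\sqrt{V_w}\,N_1-(\Lambda^T\mathbf La)\,\frac{\sqrt{N_2^2+4k}-N_2}{2}, \tag{3.1}$$

*where $N_1$ and $N_2$ are independent standard normal variables. This limit has second moment $V_w+(k+\tfrac12)(\Lambda^T\mathbf La)^2$.*

3. *Suppose that $E|\epsilon|^r<\infty$ for some $r\ge2$ and that $k_n=O(k_n^*)$. Delete the $k_n$ subjects with the largest $|Y_i^*|$ and apply (2.2)–(2.3) to the rest. Then the limit is $N(0,V_w)$ under any $k_n$-contaminations.*

By the Cauchy–Schwarz inequality, $(\Lambda^T\mathbf La)^2\le V_e-V_w$, with equality when $\mathbf La$ is parallel to $\mathbf L\Lambda$. In this unfavorable direction the second moment is

$$V_e+(k-\tfrac12)(V_e-V_w).$$

A single outlier then makes the global weight worse than the equal weight whenever it was better on clean data. The reason is that (2.2) cannot give any subject weight zero, so it distorts all the other weights to accommodate the outlier.

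If $K=p+1$, then $\mathbf L$ has rank one and every direction with $\mathbf La\ne0$ is unfavorable. In general it suffices that $H^\circ\mathbf e$ be a nonzero multiple of $\Lambda$ for some vector $\mathbf e$ and some $H^\circ$ in the support of $H(U)$. One then adds a large multiple of $\mathbf e$ to the responses of the $k$ subjects whose $H_i$ are nearest to $H^\circ$.

### 3.2. A lower bound at fixed laws

Fix $r\ge2$ and a reference law $P_0\in\mathcal P$ satisfying condition (A4). From now on $\xi$, $\epsilon$, $\langle\cdot,\cdot\rangle$ and all $L_1$, $L_2$ and $L_\infty$ norms refer to $P_0$. Let $\mathcal G$ be the set of square integrable $g$ with $\langle g,v\rangle=c^T\alpha_v$ for all $v\in\mathcal V$. The functions $\phi_g$, $g\in\mathcal G$, are the influence functions that use (1.1) alone, and the *quantile-only bound* is

$$V_0=\min_{g\in\mathcal G}E_0\phi_g^2=E_0\phi_0^2 .$$

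Since $g^e\in\mathcal G$, we have $V_0\le V_e$. Equality holds in the example of Section 4.

We say that $P\in\mathcal P$ is *within $\eta$ of $P_0$* if it gives $U$ the same law and each of the following is at most $\eta$:

- the total variation distance;
- the uniform distances between the quantile functions (1.1) and between the mean functions (1.2);
- the uniform distance between the densities of $Y_j$ given $U_j$ on the region $|\xi_j|\le c_0$, with $c_0$ as in (A2).

Let $\mathcal N(\eta,M)$ be the set of such laws whose own mean error $\epsilon_P$ satisfies $E_P|\epsilon_P|^r\le M$. We always assume that

$$\Delta=M-E_0|\epsilon|^r>0 .$$

**Theorem 2.** *Let $r\ge2$ and $\eta>0$. Suppose that, without outliers, the estimators $T_n$ satisfy*

$$\sqrt n\{T_n-\theta(P)\}\xrightarrow{d}N\{0,V(P)\}$$

*for each fixed $P\in\mathcal N(\eta,M)$, with $\sup_PV(P)<V_0$. Then for every $x>0$ and $\varepsilon\in(0,1)$ there are a fixed $P\in\mathcal N(\eta,M)$, a constant $C$ and $Ck_n^*$-contaminations under which*

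$$\limsup_{n\to\infty}\Pr\big[\sqrt n\{T_n-\theta(P)\}>x\big]\ge1-\varepsilon .$$

*The law $P$ can be chosen so that its response density is at most twice that of $P_0$ outside a bounded set.*

For $r=2$ we have $k_n^*=1$, so the number of outliers does not grow with $n$. No uniformity of convergence is required of $T_n$, and the law at which it fails has light tails if $P_0$ does.

The hypothesis is met by the weighted estimator when $q=0$, (B1) and $V_w<V_0$ hold at $P_0$, and $\eta$ and $\Delta$ are small. Indeed, the densities and second moments that determine $V_w$ are then uniformly close to those under $P_0$.

Theorem 2 and part 3 of Theorem 1 together identify the critical order. A bound $k_n=O(k_n^*)$ that is fixed in advance can be handled at each fixed law with no loss. If $k_n/k_n^*\to\infty$, no estimator retains such normal limits throughout the neighborhood.

### 3.3. The exact local minimax error

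We now require validity uniformly in $P$. Fix $z>0$, for example $z=1.96$, and let $\Phi$ be the standard normal distribution function. Define $R_n$ as the infimum of those $x$ for which some estimator satisfies

$$\max\Big(\Pr[\sqrt n\{T_n-\theta(P)\}>x],\ \Pr[\sqrt n\{T_n-\theta(P)\}<-x]\Big)\le\Phi(-z)$$

for all $P\in\mathcal N(n^{-1/3},M)$ and all $k_n$-contaminations.

Let $\mathcal A$ be the set of bounded $A(U)\in\mathbb R^m$ with $E_0\{A^Tv(U)\}=0$ for all $v\in\mathcal V$. These are the instruments for (1.2) that are insensitive to its parameters. With $\|A\|_\infty$ the essential supremum of the Euclidean norm, define

$$R(B)=\inf_{g\in\mathcal G,\,A\in\mathcal A}\big\{z\|\phi_g+A^T\epsilon\|_2+B\|A\|_\infty\big\},\qquad S=\inf_{v\in\mathcal V}E_0\big|E_0(\phi_0\epsilon\mid U)-v(U)\big| . \tag{3.2}$$

**Theorem 3.** *Let $r>2$.*

1. *If $k_n/k_n^*\to\kappa\in(0,\infty)$, then $R_n\to R(B)$ with $B=\Delta^{1/r}(2\kappa)^{1-1/r}$.*

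2. *This limit is smaller than $z\sqrt{V_0}$ if and only if*

$$\kappa<\kappa^*:=\tfrac12\,\Delta^{-1/(r-1)}\big(zS/\sqrt{V_0}\big)^{r/(r-1)}. \tag{3.3}$$

*If $\kappa\ge\kappa^*$, or if $k_n/k_n^*\to\infty$ with $k_n=o(\sqrt n)$, then $R_n\to z\sqrt{V_0}$.*

Theorem 3 covers every use of the mean model, including any choice of weights and basis matrices. Once the number of outliers reaches $\kappa^*k_n^*$, it is minimax to discard (1.2), although that model is true and the outliers are far too few to affect ordinary QR.

**Remark 3.1.** The estimator in the upper bound depends on the center $P_0$, and its role is to show that the constant is sharp. Part 3 of Theorem 1 concerns one fixed law, so it does not conflict with the uniform bound here. We do not determine the minimax constant for $r=2$ with a bounded number of outliers.

## 4. Numerical illustration

Let $m=2$, $p=1$, $c=1$ and $\tau=1/2$, with either a time-varying intercept or $q=0$. Let the times be uniform, let $X_1$ and $X_2$ be symmetric random signs, and let $\epsilon=\xi$ be normal with unit variances and correlation $\rho_0\in(0,1)$. The times, the two signs and the error vector are mutually independent.

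Here $\phi^e=\sqrt{\pi/2}\sum_jX_j\psi(\xi_j)$, and $E_0(\phi_g\phi^e)=\pi/4$ for every $g\in\mathcal G$. Hence $\phi_0=\phi^e$ and $V_0=V_e=\pi/4$. Moreover,

$$E_0(\phi_0\epsilon\mid U)=\tfrac12(X_1+\rho_0X_2,\;X_2+\rho_0X_1)^T .$$

The compound symmetry basis gives $H\epsilon=(X_1\epsilon_1+X_2\epsilon_2,\;X_2\epsilon_1+X_1\epsilon_2)^T$. It follows that $\mathbf L=\operatorname{diag}(0,1/2)$ and $V_w=\pi/4-\rho_0^2/2$. A gross error in a single response is always in an unfavorable direction.

Taking $v(U_j)=X_j/2$ in (3.2) gives $S\le\rho_0/\sqrt2$. The instrument $A=(X_2,X_1)^T/\sqrt2\in\mathcal A$ gives the reverse inequality. Table 1 evaluates the resulting formulas.

*Table 1. Asymptotic mean squared errors, and the threshold (3.3) for $r=4$, $\Delta=1$ and $z=1.96$.*

| $\rho_0$ | Equal weight | Global weight | Global weight, one outlier | $\kappa^*k_n^*$ |
|---|---|---|---|---|
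| 0.3 | 0.785 | 0.740 | 0.808 | $0.18\,n^{1/3}$ |
| 0.7 | 0.785 | 0.540 | 0.908 | $0.56\,n^{1/3}$ |
| 0.9 | 0.785 | 0.380 | 0.988 | $0.79\,n^{1/3}$ |

For $\rho_0=0.7$, the value $\Delta=1$ allows the fourth moment to exceed its Gaussian value by about ten percent. At $n=1000$, the asymptotic threshold then corresponds to six subjects.

## Appendix: Proofs

The constants in the following conditions may depend on the law.

**(A1)** The number $m$ is fixed, $t_j\in[0,1]$, and the covariates are bounded. For a visit $j$ drawn uniformly from $\{1,\dots,m\}$, the density of $t_j$ is bounded away from zero and infinity. The second moment matrix of $(Z_j,X_j)$ given $t_j$ has eigenvalues bounded away from zero.

**(A2)** Given $U$, the vector $\xi$ has a density. For some $c_0>0$, this density is at least $c_0$ on $[-c_0,c_0]^m$, and its one-dimensional marginals are Lipschitz on $[-c_0,c_0]$, uniformly in $U$.

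**(A3)** The functions $\beta_\tau$ and $\delta$ are twice continuously differentiable, and $E|\epsilon|^2<\infty$.

**(A4)** At the reference law, $E_0\{\psi(\xi_j)\mid U\}=0$ for all $j$, and $E_0(|\epsilon|^r\mid U)$ is bounded.

**(B1)** The matrices $H$ and $D$ are bounded, $\Psi$ is positive definite, and $\Upsilon$ has rank $p$.

By (A2), $f_j$ is bounded away from zero and infinity. We write $C$ for generic constants and $\mathbb P_n$ for the empirical measure of the unaltered sample. We use two standard facts.

**(C1)** ([4], Corollary 5.1.) Suppose that the functions in a class are bounded by $F$ and have $L_2(P)$ norms at most $\sigma\in[F/n,F]$. Suppose also that, for every probability measure, the $L_2$ covering number at radius $xF$ is at most $(C/x)^{CJ}$ for $0<x\le1$. Then

$$\sup|\mathbb P_n-P|=O_p\{\sigma(J\log n/n)^{1/2}+FJ\log n/n\}.$$

The covering condition holds for the classes below. They are sums and products of boundedly many $O(J)$-dimensional linear classes and indicators of their level sets.

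**(C2)** Let $dP_n/dQ_n=1+s_n/\sqrt n$, with $s_n$ uniformly bounded and $\limsup E_{Q_n}s_n^2\le\sigma^2$. If $\liminf Q_n^n(E_n)\ge\Phi(x)$, then $\liminf P_n^n(E_n)\ge\Phi(x-\sigma)$. Indeed, along a subsequence with $E_{Q_n}s_n^2\to\tilde\sigma^2$, the log likelihood ratio is asymptotically $N(\mp\tilde\sigma^2/2,\tilde\sigma^2)$ under the two laws, and the Neyman–Pearson lemma applies.

**Lemma 1.** *Let $P\in\mathcal P$, and let $o(\sqrt n)$ subjects be altered. Suppose that nonnegative data-dependent weights satisfy $nw_i=1+d_i+d_i'$, with $\sum d_i^2=O_p(1)$ and $\sum|d_i'|=o_p(\sqrt n)$. Then*

$$\hat\theta-\theta=\sum_iw_i\phi^e(O_i)+o_p(n^{-1/2}).$$

*Proof of Lemma 1.* We have $\sum|w_i-1/n|=O_p(n^{-1/2})$, and any set of $o(\sqrt n)$ subjects has total weight $o_p(n^{-1/2})$.

Define $\mathcal V_n$ like $\mathcal V$, but with $\beta_v$ piecewise linear as in (2.3), and put $\|v\|^2=\langle v,v\rangle$. By (A1), $\|v\|_\infty\le C\sqrt J\|v\|$ on $\mathcal V_n$. Each candidate fit equals the true quantile function plus $v_0+v$, with $v\in\mathcal V_n$. Here $v_0=Z_j^T(\beta_n-\beta_\tau)(t_j)$ for a piecewise linear interpolant $\beta_n$, so that $\|v_0\|_\infty=O(n^{-1/2})$. Put

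$$\Gamma(g,v)=\sum_jg(U_j)\,\psi\{\xi_j-(v_0+v)(U_j)\}.$$

Let $W(g,v)$ be the weighted sum of this function over the observed data. Uniformly in $g$ and in $v$ with $\|v_0+v\|_\infty\le c_0$,

$$W(g,v)=\sum_iw_i\Gamma(g,v)(O_i)+\|g\|_\infty\,o_p(n^{-1/2}),\qquad P\Gamma(g,v)=-\langle g,v_0+v\rangle+O(\|g\|_\infty\|v_0+v\|^2). \tag{A.1}$$

Let $\varsigma_n=n^{-3/8}\log n$. On the sphere $\|v\|=\varsigma_n$, (A.1) and (C1) give, uniformly,

$$W(v,v)=-\varsigma_n^2\{1+o(1)\}+O_p\{\varsigma_n(J\log n/n)^{1/2}\}.$$

This is negative with probability tending to one. Since $-W(\cdot,v)$ is a subgradient of the convex criterion (2.3), every minimizer then satisfies $\|\hat v\|\le\varsigma_n$.

Let $g_n$ be the projection of $g^e$ on $\mathcal V_n$. Then $\|g_n-g^e\|\to0$ and $\langle g_n,v\rangle=c^T\alpha_v$ on $\mathcal V_n$. The functions $g_n$ are uniformly bounded by (A1), because they have the form of $g^e$ with $X_j$ regressed on $(Z_j,t_jZ_j)$ separately in each subinterval. Also,

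$$\langle g_n,v_0\rangle=\langle g_n-g^e,v_0\rangle=o(n^{-1/2}).$$

By (A2), almost surely at most $\dim\mathcal V_n=O(J)$ unaltered responses are fitted exactly. The first-order condition therefore gives $W(g_n,\hat v)=o_p(n^{-1/2})$.

Write $G_v=\Gamma(g_n,v)-\phi^e=\{\Gamma(g_n,v)-\phi_{g_n}\}+\phi_{g_n-g^e}$. For $\|v\|\le\varsigma_n$, the first term is bounded and has $L_2$ norm $O(\varsigma_n^{1/2})$. The second is a single function with norm $o(1)$. Since $\varsigma_nJ\log n\to0$, (C1) yields

$$\sup_v|(\mathbb P_n-P)G_v|=o_p(n^{-1/2}),\qquad \sup_v\mathbb P_nG_v^2=o_p(1).$$

The Cauchy–Schwarz inequality then gives $\sum(w_i-1/n)G_{\hat v}(O_i)=o_p(n^{-1/2})$. By (A.1), $PG_v=-c^T\alpha_v+o(n^{-1/2})$ uniformly. Substitution in the first-order condition proves the lemma. □

*Proof of Theorem 1.* Part 1 follows from Lemma 1. For the other parts, let $\mathcal I$ be the set of $k$ gross outliers in (3.1). Put $\mathcal I=\emptyset$ and $k=0$ in the clean case and in part 3. Let $\mathcal J$ be the set of all other retained subjects, let $n'=|\mathcal I|+|\mathcal J|$, and write $h_i=h_i(\gamma_0)$. We first verify that

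$$\begin{gathered}\bar h:=n^{-1/2}\sum_{\mathcal J}h_i=n^{-1/2}\sum_{i=1}^nH_i\epsilon_i+o_p(1),\qquad \max_{\mathcal J}|h_i|=o_p(\sqrt n),\\ n^{-1}\sum_{\mathcal J}h_ih_i^T\xrightarrow{p}\Psi,\qquad n^{-1}\sum_{\mathcal J}h_i\phi^e(O_i)\xrightarrow{p}\Lambda .\end{gathered} \tag{A.2}$$

In part 2 this follows from the finite variance. In part 3, the retained altered subjects can be matched one-to-one with deleted unaltered subjects whose responses are at least as large in norm. By Hölder's inequality and the integrability of $|Y|^r$, the sum of the $k_n$ largest $|Y_i|$ is $o_p(k_n^{1-1/r}n^{1/r})=o_p(\sqrt n)$. The terms added to or removed from the array $(H_i\epsilon_i)$ thus have total norm $o_p(\sqrt n)$, and (A.2) follows.

Put $x_i=n'w_i$. For $i\in\mathcal J$ let $d_i=x_i-1$. For $i\in\mathcal I$ let $\nu_i=x_iy_n/\sqrt n$, and let $\nu=\sum_{\mathcal I}\nu_i$. Since $\sum x_i=n'$, the logarithm of the criterion in (2.2) equals, up to a constant,

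$$\mathcal F=\sum_{\mathcal I}(\log\nu_i-x_i)-\mathcal Q,\qquad \mathcal Q=\sum_{\mathcal J}(x_i-1-\log x_i).$$

With $\hat\Upsilon=n^{-1}\sum x_iH_iD_i$, the moment constraint reads

$$\nu\{a+o_p(1)\}+n^{-1/2}\sum_{\mathcal J}x_ih_i=\hat\Upsilon\sqrt n(\gamma-\gamma_0). \tag{A.3}$$

To find a feasible point, take $\gamma=\gamma_0$, $\nu_i=1$ and $d_i$ affine in $h_i$. By (A.2), the $K+1$ constraints can be solved with coefficients of order $O_p(n^{-1/2})$. This point has $\mathcal F=O_p(1)$.

Consider all feasible points that are at least as good. The bounds in this paragraph hold uniformly over them. Since $\nu_i\le y_n\sqrt n$ and $\log y_n=o(n)$, we have $\mathcal Q+\sum_{\mathcal I}x_i=o_p(n)$. The inequality $\sum\min(d_i^2,|d_i|)\le C\mathcal Q$ then gives $\hat\Upsilon\xrightarrow{p}\Upsilon$ and $(\sum d_i^2)^{1/2}\le C(1+\mathcal Q)$. When $k\ge1$, the matrix $(a,\Upsilon)$ has full column rank, because $\mathbf La\ne0$ and $\mathbf L\Upsilon=0$. In all cases, (A.3) and the Cauchy–Schwarz inequality therefore give

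$$\nu+\sqrt n|\gamma-\gamma_0|\le O_p(1)(1+\mathcal Q).$$

It follows that $\mathcal Q\le k\log(1+\mathcal Q)+O_p(1)$. Thus $\mathcal Q$, $\sum d_i^2$, $\nu$ and $\sqrt n(\gamma-\gamma_0)$ are all $O_p(1)$. In particular, with probability tending to one the set under consideration is compact and a maximizer exists.

At a maximizer, the vectors $(1,h_i(\hat\gamma))$ span $\mathbb R^{K+1}$ with probability tending to one. Lagrange's conditions give a vector $\ell$ with

$$x_i\{1+n^{-1/2}\ell^Th_i(\hat\gamma)\}=1,\qquad \hat\Upsilon^T\ell=0. \tag{A.4}$$

Since $\mathcal Q=O_p(1)$, we have $\sum_{\mathcal J}(1/x_i-1)^2=O_p(1)$, so $\ell=O_p(1)$ by (A.2). Using the bound on $\max_{\mathcal J}|h_i|$, we obtain

$$\sum_{\mathcal J}(d_i+n^{-1/2}\ell^Th_i)^2=o_p(1). \tag{A.5}$$

Equation (A.3) becomes $\nu a+\bar h-\Psi\ell=\Upsilon\sqrt n(\hat\gamma-\gamma_0)+o_p(1)$. Multiplying by $\mathbf L$ and using $\Upsilon^T\ell=o_p(1)$ gives

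$$\ell=\mathbf L(\bar h+\nu a)+o_p(1).$$

If $k\ge1$, summing the first equation of (A.4) over $\mathcal I$ gives $\nu a^T\ell=k+o_p(1)$. With $\zeta=a^T\mathbf L\bar h$, this says that $\nu(\zeta+\nu)=k+o_p(1)$. As $\nu\ge0$,

$$\nu=\tfrac12\big(\sqrt{\zeta^2+4k}-\zeta\big)+o_p(1).$$

If $k=0$, then $\nu=0$. Lemma 1 applies, with weight zero for deleted subjects, and together with (A.5) it gives

$$\sqrt n(\hat\theta-\theta)=\big(\sqrt n\,\mathbb P_n\phi^e-\Lambda^T\mathbf L\bar h\big)-\nu\Lambda^T\mathbf La+o_p(1).$$

Since $\mathbf L\Psi\mathbf L=\mathbf L$, the term in parentheses and $\zeta$ converge jointly to independent $N(0,V_w)$ and $N(0,1)$ variables. This proves the stated limits. Finally, symmetry of $N_2$ gives $E(\sqrt{N_2^2+4k}-N_2)^2/4=k+1/2$. □

The remaining proofs perturb $P_0$. Let $\mathsf p_0$ be its conditional density of $\xi$ given $U$, and let $\theta_0=\theta(P_0)$. Choose a smooth symmetric density $\varphi$ supported in $[-c_0,c_0]$, and let $\varphi^{\otimes}$ be its $m$-fold product. Choose also a smooth function $\tilde\varphi$, supported in $[-c_0,c_0]$ and vanishing near zero, with

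$$\int_0^\infty\tilde\varphi=1,\qquad \int_{-\infty}^0\tilde\varphi=-1,\qquad \int x\tilde\varphi(x)\,dx=0.$$

The functions $\chi_j=\tilde\varphi(\xi_j)\prod_{l\ne j}\varphi(\xi_l)/\mathsf p_0$ are bounded. For small $|x|$ they satisfy

$$E_0(\chi_j\mid U)=0,\qquad E_0(\chi_j\epsilon\mid U)=0,\qquad E_0\{\chi_j\psi(\xi_l-x)\mid U\}=\mathbf 1(j=l). \tag{A.6}$$

Let $\mathcal H=\{s\in L_2(P_0):E_0(s\mid U)=0\}$. Call $s\in\mathcal H$ *regular* if it is bounded and the one-dimensional marginals of $\mathsf p_0s$ are Lipschitz near zero, uniformly in $U$. Regular functions form a dense subspace of $\mathcal H$. To see this, replace $s$ by $s'=s\mathbf 1(|s|\le N,\ \min_j|\xi_j|>1/N)$, subtract $E_0(s'\mid U)\varphi^\otimes(\xi)/\mathsf p_0$, and let $N\to\infty$.

A *direction* is a triple $(s,v,v')$, with $s$ regular and $v,v'\in\mathcal V$, such that

$$E_0\{s\psi(\xi_j)\mid U_j\}=f_jv(U_j)\quad\text{for all }j. \tag{A.7}$$

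Its *defect* is the bounded function $b(U)=v'(U)-E_0(s\epsilon\mid U)$. Thus $v$ is the change in the quantile, $v'$ is the intended change in the mean, and $b$ is the part of $v'$ that must come from a remote tail.

**Lemma 2.** *Let $z,B>0$.*

1. *The supremum of $c^T\alpha_v$ over directions with $\|s\|_2\le z$ and $\|b\|_1\le B$ is at least $R(B)$.*
2. *The infimum defining $R(B)$ is unchanged if $g$ is required to be bounded. The same holds for $V_0$.*
3. *We have $R(B)\le z\sqrt{V_0}$, with equality if and only if $B\ge zS/\sqrt{V_0}$.*

*Proof of Lemma 2.* (1) The pairs $(s,b)$ arising from directions form a subspace of $\mathcal H\times L_1$. Give this product the norm $\max(\|s\|_2/z,\|b\|_1/B)$. By (A.7), $c^T\alpha_v=E_0(\phi^es)$. This is a bounded linear functional on the subspace, and its norm $R'$ is the supremum in question. The Hahn–Banach theorem gives $\phi\in\mathcal H$ and a bounded $A(U)$ such that, for every direction,

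$$c^T\alpha_v=E_0(\phi s)+E_0(A^Tb),\qquad z\|\phi\|_2+B\|A\|_\infty=R' .$$

The directions $(0,0,v')$ show that $A\in\mathcal A$. Hence $c^T\alpha_v=E_0(\phi's)$, where $\phi'=\phi-A^T\epsilon$.

Put $g_j=E_0(\phi'\chi_j\mid U_j)$. For any regular $s$ and any $v\in\mathcal V$, (A.6) shows that

$$s+\sum_j\big[f_jv(U_j)-E_0\{s\psi(\xi_j)\mid U_j\}\big]\chi_j$$

is regular and satisfies (A.7). Therefore

$$c^T\alpha_v=E_0\{(\phi'-\phi_g)s\}+\langle g,v\rangle .$$

Taking $s=0$ shows that $g\in\mathcal G$. Taking $v=0$ shows that $\phi'=\phi_g$, because $\phi_g\in\mathcal H$ by (A4) and regular functions are dense. Thus $R'\ge R(B)$.

(2) A function $g$ lies in $\mathcal G$ exactly when its projection on the closure of $\mathcal V$ is $g^e$. This projection is a regression on $Z_j$ given $t_j$ plus a regression on $\tilde X_j$, so by (A1) it preserves boundedness. Truncate $g$, subtract the projection of the truncation, and add $g^e$. The result is a bounded element of $\mathcal G$ that tends to $g$ as the truncation level grows.

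(3) By (A2), $\|\phi_g\|_2$ is equivalent to $\|g\|$. Hence $\phi_0$ exists, and $E_0(\phi_0\phi_g)=V_0$ on $\mathcal G$. By the duality of $L_1$ and $L_\infty$,

$$S=\max\{E_0(\phi_0A^T\epsilon):A\in\mathcal A,\ \|A\|_\infty\le1\}.$$

The Cauchy–Schwarz inequality gives $\|\phi_g+A^T\epsilon\|_2\ge(V_0-S\|A\|_\infty)/\sqrt{V_0}$. So $A=0$ is optimal when $B\ge zS/\sqrt{V_0}$. For smaller $B$, use $\phi_0-tA^T\epsilon$, with $A$ the maximizer and $t>0$ small. The criterion in (3.2) is then at most $z\sqrt{V_0}-t(zS/\sqrt{V_0}-B)+O(t^2)$. □

**Lemma 3.** *Fix a direction. Consider finitely or countably many terms, each consisting of a number $\mu_l$, a mass $\omega_l(U)\ge0$ and a location $\mathbf y_l(U)\in\mathbb R^m$ with $\omega_l\mathbf y_l=\mu_lb$. Put $\mu=\sum\mu_l$ and $\varrho=\sum(|\mu_l|+\|\omega_l\|_\infty)$. Suppose that $\varrho$ is small enough and that $\sum E_0(\omega_l|\mathbf y_l|^r)<\infty$. Then there are functions $e_j(U_j)$ such that*

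$$\mathsf p=\mathsf p_0\Big(1-\sum_l\omega_l+\mu s+\sum_je_j\chi_j\Big)+\sum_l\omega_l\,\varphi^\otimes(\epsilon-\mathbf y_l) \tag{A.8}$$

*is the conditional density of a law $P\in\mathcal P$ within $C\varrho$ of $P_0$. This law has $\theta(P)=\theta_0+\mu c^T\alpha_v$ and*

$$(E_P|\epsilon_P|^r)^{1/r}\le\Big\{(1+C\varrho)E_0|\epsilon|^r+\sum_lE_0(\omega_l|\mathbf y_l|^r)\Big\}^{1/r}+C\varrho^{1/r}. \tag{A.9}$$

*With no terms, $e_j=0$. Deleting any set of terms changes $e_j$ by at most $C\sum(\varrho|\mu_l|+\|\omega_l\|_\infty)$, the sum being over that set. The constants depend only on $P_0$ and the direction.*

*Proof of Lemma 3.* Let $-e_j$ be the conditional mean of $\psi\{\xi_j-\mu v(U_j)\}$ given $U_j$, computed from (A.8) without the $\chi$ terms. The part of this mean contributed by $\mathsf p_0(1+\mu s)$ vanishes at $\mu=0$. By (A.7) and (A2), its derivative in $\mu$ is $O(|\mu|)$. The part contributed by $\omega_l\{\varphi^\otimes(\epsilon-\mathbf y_l)-\mathsf p_0\}$ and its derivative in $\mu$ are both $O(\|\omega_l\|_\infty)$. This proves the assertions about $e_j$.

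In particular, the factor multiplying $\mathsf p_0$ is $1+O(\varrho)$, and $\mathsf p$ is a density. By (A.6),

$$E_P[\psi\{\xi_j-\mu v(U_j)\}\mid U_j]=0,\qquad E_P(\epsilon\mid U)=\mu E_0(s\epsilon\mid U)+\mu b=\mu v'(U).$$

Both models therefore hold exactly, with shifts $\mu v$ and $\mu v'$. Condition (A2) persists with a smaller $c_0$, because $s$ is regular and $\varphi$, $\tilde\varphi$ are smooth. The distance bounds are read from (A.8).

For (A.9), collapse each component $\varphi^\otimes(\epsilon-\mathbf y_l)$ to its center. This moves $\epsilon$ by a bounded amount with probability at most $\varrho$. Since $\epsilon_P=\epsilon-\mu v'(U)$, Minkowski's inequality gives the bound. □

*Proof of Theorem 2.* Choose $\bar V$ with $\sup V(P)<\bar V<V_0$. Lemma 2, with $z=1$ and $B$ large, gives a direction with $\|s\|_2\le1$ and $\sigma_1:=c^T\alpha_v>\bar V^{1/2}$.

Suppose that the conclusion fails for some $x$ and $\varepsilon$. Fix $\sigma\in(1,\sigma_1/\bar V^{1/2})$. Then fix $\Theta>x/\sigma_1$ so large that

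$$\pi_1:=\Phi\{\Phi^{-1}(\varepsilon/2)-\sigma\Theta\}>\Phi\{(x-\sigma_1\Theta)/\bar V^{1/2}\}=:\pi_2 .$$

For integers $1=n_0<n_1<\cdots$ to be chosen, apply Lemma 3 with

$$\mu_l=\Theta n_l^{-1/2},\qquad \omega_l=2^l\lambda k^*_{n_l}/n_l,\qquad \mathbf y_l=\mu_lb/\omega_l,\qquad l\ge1 .$$

Whatever $n_l$ is, we have $\omega_l|\mathbf y_l|^r=\Theta^r|b|^r(2^l\lambda)^{1-r}$. We shall require that

$$\mu_l+\omega_l\le2^{-l}\varrho_1/n_{l-1}. \tag{A.10}$$

Let $P_l$, with density $\mathsf p_l$, use the first $l$ terms, and let $P_\infty$ use all of them. By (A.9), we can fix $\lambda$ large and $\varrho_1$ small so that all these laws lie in $\mathcal N(\eta,M)$. For finite $l$, we also have $\mathsf p_l\le2\mathsf p_0$ outside a bounded set.

Suppose that $n_1,\dots,n_{l-1}$ have been chosen, and let the candidate $n=n_l$ tend to infinity. Contaminate a sample from $P_{l-1}$ by redrawing each response vector from $\varphi^\otimes(\epsilon-\mathbf y_l)$, independently with probability $\omega_l$. This produces a sample from the law $Q_n$ with density

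$$\mathsf q_n=(1-\omega_l)\mathsf p_{l-1}+\omega_l\varphi^\otimes(\epsilon-\mathbf y_l).$$

By Markov's inequality, capping the number of changes at $2^{l+1}\lambda k_n^*/\varepsilon$ affects the outcome with probability at most $\varepsilon/2$. Since the conclusion fails at the fixed law $P_{l-1}$, the events $E_n=[\sqrt n\{T_n-\theta(P_{l-1})\}\le x]$ satisfy $\liminf Q_n^n(E_n)\ge\varepsilon/2$.

On the other hand, Lemma 3 gives

$$\mathsf p_l-\mathsf q_n=\mathsf p_0\{\mu_ls+O(\varrho_1\mu_l+\omega_l)\}+\omega_l(\mathsf p_{l-1}-\mathsf p_0).$$

Moreover, $\mathsf q_n\ge(1-C\varrho_1)\mathsf p_0$, $\mathsf q_n\ge\mathsf p_{l-1}/2$ and $\sqrt n\,\omega_l\to0$. Hence $s_n=\sqrt n(\mathsf p_l/\mathsf q_n-1)$ is bounded, and

$$\limsup E_{Q_n}s_n^2\le(1+C\varrho_1)\Theta^2\le\sigma^2\Theta^2,$$

provided that $\varrho_1$ was chosen small enough. This choice does not depend on $l$. By (C2), we can choose $n_l$ satisfying (A.10) such that, without outliers,

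$$P_l^{n_l}\big[\sqrt{n_l}\{T_{n_l}-\theta(P_l)\}\le x-\sigma_1\Theta\big]\ge\pi_1-1/l .$$

By (A.10) and Lemma 3, both $|\theta(P_\infty)-\theta(P_l)|$ and the total variation distance between $P_\infty$ and $P_l$ are $O(2^{-l}/n_l)$. Therefore

$$\liminf_{l\to\infty}P_\infty^{n_l}\big[\sqrt{n_l}\{T_{n_l}-\theta(P_\infty)\}\le x-\sigma_1\Theta+o(1)\big]\ge\pi_1 .$$

The assumed normal limit at the fixed law $P_\infty$ bounds the left side by $\pi_2<\pi_1$. This is a contradiction. □

*Proof of Theorem 3.* For part 1, put $\bar y=\{\Delta n/(2k_n)\}^{1/r}$. Then $\bar y\to\infty$, $k_n\to\infty$ and $2k_n\bar y/\sqrt n\to B$.

(i) *Lower bound.* Let $0<x<R(B)$. By Lemma 2 and rescaling, there is a direction with $c^T\alpha_v>x$, $\|s\|_2<z$ and $\vartheta:=\|b\|_1/B<1$. Define $P_\pm$ by Lemma 3 with the single term

$$\mu=\pm n^{-1/2},\qquad \omega=|b|/(\sqrt n\,\bar y),\qquad \mathbf y_\pm=\pm\bar y\,b/|b|,$$

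where $\mathbf y_\pm=0$ if $b=0$. Then $nE_0\omega=\{2\vartheta+o(1)\}k_n$ and $E_0(\omega|\mathbf y_\pm|^r)\to\vartheta\Delta$. By (A.9), $P_\pm\in\mathcal N(n^{-1/3},M)$ for large $n$.

Under either law, take each subject drawn from the remote component of (A.8). With probability $1/2$, redraw its response from the remote component of the other law. A randomized rule can do this, since component labels can be simulated given the data. The number of changes is binomial with mean $\{\vartheta+o(1)\}k_n$, so capping it at $k_n$ matters with probability $o(1)$. Without the cap, the observations have laws $Q_\pm$ with densities

$$\mathsf q_\pm=\mathsf p_0\{1\pm n^{-1/2}s+o(n^{-1/2})\}+\tfrac12\omega\{\varphi^\otimes(\epsilon-\mathbf y_+)+\varphi^\otimes(\epsilon-\mathbf y_-)\},$$

where the remainder is uniform. The remote components now agree, and (C2) applies to $dQ_+/dQ_-$ with $\sigma=2\|s\|_2$.

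Suppose that $R_n<x$ along a subsequence, and let $T_n$ be estimators that achieve the bound $x$. Since $\sqrt n\{\theta_0-\theta(P_-)\}>x$, we have $Q_-^n(T_n<\theta_0)\ge\Phi(z)-o(1)$. By (C2),

$$\liminf Q_+^n(T_n<\theta_0)\ge\Phi(z-2\|s\|_2)>\Phi(-z).$$

This violates the requirement at $P_+$. Hence $\liminf R_n\ge R(B)$.

(ii) *Upper bound.* Take a bounded $g\in\mathcal G$ and $A\in\mathcal A$. Put $L_n=(1-1/r)\bar y$ and

$$\phi_n=\phi_g+A^T\epsilon\,\min(1,L_n/|\epsilon|),\qquad T_n=\theta_0+n^{-1}\sum_i\phi_n(U_i,Y_i^*),$$

with residuals computed from the coefficients of $P_0$. Let $P\in\mathcal N(n^{-1/3},M)$ have quantile shift $v$ and mean shift $v'$. All remainders below are uniform in $P$.

We have $E_P\{\psi(\xi_j)\mid U_j\}=f_jv(U_j)+O(n^{-2/3})$. Hence

$$E_P\phi_g=\theta(P)-\theta_0+o(n^{-1/2}),\qquad E_P(A^T\epsilon)=E_0\{A^Tv'(U)\}=0 .$$

For fixed $N$, convergence in total variation gives $E_P|\epsilon|^r\mathbf 1(|\epsilon|\le N)\to E_0|\epsilon|^r\mathbf 1(|\epsilon|\le N)$. Also $E_P|\epsilon|^r\le M+o(1)$. Letting $N\to\infty$ shows that

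$$E_P|\epsilon|^r\mathbf 1(|\epsilon|>L_n)\le\Delta+o(1).$$

Young's inequality gives $y-L_n\le y^r/(r\bar y^{\,r-1})$ for $y\ge0$. The bias due to clipping is thus at most

$$\|A\|_\infty\frac{\Delta+o(1)}{r\bar y^{\,r-1}}=\|A\|_\infty\frac{2k_n\bar y}{rn}\{1+o(1)\}.$$

The outliers change $T_n$ by at most $2k_nL_n\|A\|_\infty/n+O(k_n/n)$. After multiplication by $\sqrt n$, these two bounds sum to $B\|A\|_\infty+o(1)$.

The $r$th moments of $\phi_n$ are uniformly bounded and $r>2$. Hence $\operatorname{var}_P\phi_n\to\|\phi_g+A^T\epsilon\|_2^2$, and Lyapunov's theorem applies to the unaltered sample along any sequence of such laws. It follows that

$$\limsup R_n\le z\|\phi_g+A^T\epsilon\|_2+B\|A\|_\infty .$$

Part 2 of Lemma 2 completes the proof of part 1.

(iii) *Threshold.* Part 3 of Lemma 2, with $B=\Delta^{1/r}(2\kappa)^{1-1/r}$, gives (3.3) and the case $\kappa\ge\kappa^*$. If $k_n/k_n^*\to\infty$, the lower bound $z\sqrt{V_0}$ follows because $R_n$ is nondecreasing in $k_n$. The matching upper bound is (ii) with $A=0$, which needs only $k_n=o(\sqrt n)$. □
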